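\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trained Deep Neural Networks Cannot Be Undersmoothed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric inference commonly relies on undersmoothing: a model larger than the one optimal for estimation is fitted, so that the bias becomes negligible. This works for networks whose hidden layers are fixed to imitate B-splines. We show that it fails for deep ReLU networks in which all layers are trained by least squares. For $\beta$-H\"older regression in dimension $d$, the worst-case bias stays between constant multiples of $n^{-\beta/(2\beta+d)}$ and $n^{-\beta/(2\beta+d)}\log n$ over a polynomially wide range of network sizes, although the approximation error decreases polynomially over this range. The result holds for all but an arbitrarily small fraction of the architectures of a given order. It covers fully connected networks with unrestricted real weights and sparse networks with finite-precision weights. It follows that pointwise estimation must pay a logarithmic factor, and that averaging networks trained on subsamples does not improve on the minimax rate for one subsample. For sparse networks and $\beta>d/4$, the likelihood ratio statistic cannot have both a normal limit of Wilks type and minimax optimal power.
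\end{abstract}

\section{Introduction}

Deep neural networks have become a standard tool for curve fitting, and their estimation error is by now well understood. Consider i.i.d.\ observations from the model
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\in[0,1]^d,\quad i=1,\ldots,n,
\end{equation}
where $f_0$ is $\beta$-H\"older. Least squares over ReLU networks of suitable size attains the minimax rate $r_n=n^{-\beta/(2\beta+d)}$ up to logarithmic factors; see \citet{sh20} and \citet{kl21}. \citet{lbs19} removed these factors for a network whose hidden layers are built to imitate tensor product B-splines, so that only the output layer is fitted. \citet{ob26} and \citet{n26} have since removed them for networks in which every layer is trained.

Inference requires more than a risk bound. \citet{lbs19} also obtained a pointwise confidence interval and a minimax optimal test. Both use \emph{undersmoothing}. A spline fit of dimension $V$ has bias of order $V^{-\beta/d}$, and $V$ is chosen larger than the order $n^{d/(2\beta+d)}$ that is optimal for estimation. The same device underlies divide-and-conquer estimation \citep{zdw15}. Control of the bias is also the central issue for intervals built from subsampled networks \citep{wp24,ml25}. It is therefore natural to ask whether a \emph{trained} network $\widehat f$ can be undersmoothed, that is, how the worst-case bias
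\begin{equation}\label{eq:goal}
\sup_{f_0}\big\|\ev_{f_0}\widehat f-f_0\big\|_{L^1}
\end{equation}
depends on the capacity $V$ of the network once $V$ exceeds the optimal order.

Known results leave a wide gap. Risk bounds show that (\ref{eq:goal}) is at most about $\sqrt{V/n}$, which increases with $V$. The closest lower bounds are the bias--variance inequalities of \citet{dsh23}. They hold for all estimators and, for $d=1$, give the order $V^{-\beta/d}$ of the approximation error, which decreases with $V$. For convex classes, \citet{kpr23} showed that any suboptimality of least squares is due to its bias, but network classes are not convex. We know of no result that determines the order of (\ref{eq:goal}) for an oversized deep network.

We show that neither $\sqrt{V/n}$ nor $V^{-\beta/d}$ is the right order. Over a polynomially wide range of $V$, and for most architectures, (\ref{eq:goal}) is at least $cr_n$ and at most $Cr_n\log n$. The extra capacity leaves the bias where it was.

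Our proof does not describe the minimizer. The bias is a derivative of the expected training loss with respect to $f_0$, so it suffices to compare training losses. A slightly larger network can multiply the output of a given network by a pseudo-random sign $s(x)$. If $f_0$ is a weak random signal, then data generated from $sf_0$ are close to pure noise, even when $s$ is described by far fewer bits than the energy $n\|f_0\|_{L^2}^2$. Hence a network gains no more from $f_0$ than a slightly larger network gains from its extra size on pure noise. A pigeonhole argument shows that the latter gain is small for most architectures. The tools are classical: the mixture method of \citet{i93}, tabulation hashing \citep{z70,pt12}, bit extraction \citep{bmm98,bhlm19}, and the transport inequality of \citet{t96}. Pseudo-random generators have been used for a different purpose, to bound the size of interpolators of noisy labels, by \citet{ms23} and \citet{h24}.

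The method has several byproducts. First, the logarithmic sacrifice that can be removed from the $L^2$ risk cannot be removed from the pointwise risk. For most fully connected networks of the optimal size and depth $L\to\infty$, the worst-case pointwise bias is at least of order $(\log L/n)^{\beta/(2\beta+d)}$. Second, divide-and-conquer averaging and plug-in estimation of rough linear functionals lose their usual rates. Third, for sparse networks, the null limit and the optimal power in Theorem 3 of \citet{lbs19} cannot both carry over to the trained likelihood ratio statistic. Fourth, in additive models the bias is of the univariate order.

Section \ref{sec:prelim} introduces the networks. Section \ref{sec:main} states the main result and Section \ref{sec:proof} proves it. Section \ref{sec:inference} treats confidence intervals and testing, and Section \ref{sec:additive} the additive model. The Appendix contains one routine proof and a list of symbols.

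\section{Preliminaries and Notation}\label{sec:prelim}

Let $\sigma(u)=\max(u,0)$, $\Omega=[0,1]^d$ and $B=\lceil\log n\rceil$. Write $[u]_B$ for $u$ clipped to $[-B,B]$. We consider two families of classes $\mcF_A$, indexed by an architecture $A$. In both, the output of the network is clipped to $[-B,B]$. Each family comes with a \emph{block} $\mcA$ of architectures of the same order, a \emph{capacity} $V$ and a \emph{slack} $G$, all depending on $n$.

\smallskip
\emph{Fully connected networks.} Here $A=(L,T)$, and $\mcF_A$ consists of the ReLU networks with $L$ hidden layers of $T$ units and arbitrary real weights and shifts. Fix $\gamma\in(0,1)$. Given integers $L_0$ and $T_0\ge n^\gamma$, let
\[
\mcA=\{(L,T):L_0\le L<2L_0,\ T_0\le T<2T_0\},\qquad V=L_0^2T_0^2\log n,
\]
and let $G$ be any number with $G\ge V/\min(L_0,T_0^{1-\gamma})$.

\smallskip
\emph{Sparse networks.} Here $A=W$, and $\mcF_A$ consists of the ReLU networks on any directed acyclic graph, with one affine output unit and at most $W$ parameters (one per edge and one per unit). The parameters lie in a given symmetric set that contains $0,\frac12,1,2$ and has at most $n^{K}$ elements, for a fixed $K$. The usual floating point formats qualify. Given an integer $W_0$, let
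\[
\mcA=\{W:W_0\le W<2W_0\},\qquad V=W_0\log n,
\]
and let $G$ be any number with $G\ge1$.

\smallskip
In both families $0\in\mcF_A=-\mcF_A$, and $\mcF_A$ increases with each coordinate of $A$. Let $\mcA^+$ be the set of architectures whose coordinates lie between one half and three times their base values $L_0,T_0$ or $W_0$. An \emph{enlargement} is a vector of nonnegative integers $\Delta=(\Delta_L,\Delta_T)$ or $\Delta=\Delta_W$. Its relative size is $|\Delta|=\Delta_L/L_0+\Delta_T/T_0$ or $|\Delta|=\Delta_W/W_0$.

Write $\bX=(X_1,\ldots,X_n)$, $Y=(Y_1,\ldots,Y_n)$, $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ and $f(\bX)=(f(X_1),\ldots,f(X_n))$, and let $|\cdot|$ be the Euclidean norm. Put
\[
\RSS_A(y)=\inf_{f\in\mcF_A}|y-f(\bX)|^2 .
\]
A \emph{trained network} is any estimator $\widehat f\in\mcF_A$ with $|Y-\widehat f(\bX)|^2\le\RSS_A(Y)+G$. Thus an optimization error is allowed, and ties may be broken in any measurable way. The bias of $\widehat f$ is the function $b_{f_0}(x)=\ev_{f_0}\widehat f(x)-f_0(x)$.

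Let $Q$ be the density of $X_i$. The norms $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^2}$ and the inner product $\ip{\cdot}{\cdot}$ refer to $Q(x)dx$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The H\"older ball $\Lambda^\beta(F,\Omega)$ consists of the functions for which the supremum norms of all derivatives of order at most $\lfloor\beta\rfloor$, and the $(\beta-\lfloor\beta\rfloor)$-H\"older constants of those of order $\lfloor\beta\rfloor$, sum to at most $F$. We set
\[
r_n=n^{-\frac{\beta}{2\beta+d}},\qquad k_n=nr_n^2=n^{\frac{d}{2\beta+d}} .
\]

Finally, fix $\eta\in(0,1)$. A statement holds \emph{for most architectures} if, for all large $n$, it holds for every $A$ in a subset of $\mcA$ with at least $(1-\eta)|\mcA|$ elements, and for every trained network with such an architecture. The subset does not depend on $f_0$ or on the estimator. The letters $c,C$ denote positive constants that depend only on the fixed parameters other than $\eta$. Constants that also depend on $\eta$ carry it as a subscript. All statements are for $n$ large enough.

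\section{Bias of Trained Neural Networks}\label{sec:main}

We need one assumption on the model and one on the size of the network.

\begin{Assumption}\label{A1}
There is a constant $c_Q$ with $c_Q^{-1}\le Q\le c_Q$ on $\Omega$. The errors $\epsilon_i$ are standard normal and independent of $\bX$.
\end{Assumption}

\begin{Assumption}\label{A2}
For a constant $c_0>0$, we have $c_0k_n\le V=o(nr_n/\log n)$ and $G=o(k_n)$.
\end{Assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $\beta,F>0$. In either family, for most architectures,
\begin{equation}\label{eq:lower}
\sup_{f_0\in\Lambda^\beta(F,\Omega)}\big\|\ev_{f_0}\widehat f-f_0\big\|_{L^1}\ge c_\eta\, n^{-\frac{\beta}{2\beta+d}} .
\end{equation}
If in addition $k_n\log^2n=o(V)$, then for most architectures
\begin{equation}\label{eq:upper}
\sup_{f_0\in\Lambda^\beta(F,\Omega)}\big\|\ev_{f_0}\widehat f-f_0\big\|_{L^1}\le C_\eta\, n^{-\frac{\beta}{2\beta+d}}\log n .
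\end{equation}
\end{theorem}

For sparse networks, Assumption \ref{A2} allows every capacity from the optimal order $n^{d/(2\beta+d)}$ to nearly $n^{(\beta+d)/(2\beta+d)}$. For fully connected networks it also asks that the undersmoothing factor $V/k_n$ be small compared with $\min(L_0,T_0^{1-\gamma})$. When $V\asymp k_n$, this only requires $L_0\to\infty$.

For a polynomially oversized example, take $L_0=T_0\asymp k_n^{\zeta}$ with $1<4\zeta<\min(4/3,1+\beta/d)$ and $\gamma$ small. These networks approximate the H\"older ball uniformly with error $O((LT)^{-2\beta/d})=O(r_n^{4\zeta})$; see \citet{y25}. A spline fit of dimension $V$ has a bias no larger than this. The trained network has bias at least $c_\eta r_n$.

\begin{remark}
Theorem \ref{thm:main} does not identify the exceptional architectures. It nevertheless rules out any guarantee of a smaller bias whose hypotheses fix $L$ and $T$, or $W$, only up to constant factors within the range of Assumption \ref{A2}. It does not cover fully connected networks of bounded depth, and at depth of order $\log n$ it covers only undersmoothing factors $o(\log n)$. It concerns near-minimizers of the training loss, not algorithms that stop far from the minimum.
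\end{remark}

\section{Comparison of Training Losses}\label{sec:proof}

In this section we prove Theorem \ref{thm:main}. Assumptions \ref{A1} and \ref{A2} are in force throughout. In particular $V\le n$, and $L_0\to\infty$ in the fully connected family.

\subsection{Training Loss and Bias}

For a bounded function $f$, define
\[
\mcL_A(f)=\ev\,\RSS_A(f(\bX)+\epsilon),\qquad \ell(A)=\mcL_A(0).
\]
So $\ell(A)$ is the expected training loss on pure noise. It is nonincreasing in $A$. We also put
\[
S_A(y)=|y|^2-\RSS_A(y)=\sup_{f\in\mcF_A}\big\{2y^Tf(\bX)-|f(\bX)|^2\big\}\ge0 .
\]

\begin{lemma}\label{lem:entropy}
Let $A\in\mcA^+$. The restriction of $\mcF_A$ to any $2n$ points has a $1/n$-cover in the supremum norm with at most $e^{CV}$ elements. If $\|f_0\|_{\sup}\le B$, then
\begin{equation}\label{eq:offset}
\ev\sup_{u\in\mcF_A-f_0}\big\{4\epsilon^Tu(\bX)-\tfrac12|u(\bX)|^2\big\}\le CV .
\end{equation}
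In particular, $n-CV\le\ell(A)\le n$.
\end{lemma}

\begin{proof}
A sparse network is specified by the positions and values of at most $3W_0$ parameters, so $\log|\mcF_A|\le CV$. For the other family we use the growth function bound of \citet[Theorem 7]{bhlm19}: a ReLU network with $P$ parameters and $L'$ layers produces at most $(CmL')^{L'P}$ sign patterns on $m\ge L'P$ inputs. Apply it to the unclipped output minus a threshold, treating the threshold as an additional input that ranges over $n^{-1}\mathbb Z\cap[-B,B]$. Here $m=2n(2nB+1)$, $L'=L+1$ and $P\le CLT^2$, so there are at most $e^{CV}$ patterns. Two networks with the same pattern have clipped outputs within $1/n$ of each other at all the points.

For a fixed vector $v$ we have $\ev\exp\{(4\epsilon^Tv-|v|^2/2)/16\}=1$. Hence, given $\bX$, the expected maximum over the cover is at most $CV$. Passing from the cover to the class costs at most $CB\le CV$. This proves (\ref{eq:offset}). Taking $f_0=0$ gives $0\le\ev S_A(\epsilon)\le CV$, which is the last claim.
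\end{proof}

Training losses control the bias of the fitted values,
\[
\widetilde b_{f_0}(x)=\frac1n\sum_{i=1}^n\ev_{f_0}\big(\widehat f(X_i)\,\big|\,X_i=x\big)-f_0(x).
\]

\begin{lemma}\label{lem:basic}
For all bounded functions $f_0$ and $w$,
\begin{align}
2n\ip{w}{\widetilde b_{f_0}}&\le\mcL_A(f_0)-\mcL_A(f_0+w)+n\|w\|_{L^2}^2+G,\label{eq:deriv}\\
\mcL_A(w)&\le\ell(A)+n\|w\|_{L^2}^2.\label{eq:ignore}
\end{align}
\end{lemma}

\begin{proof}
Using $\widehat f$ as a candidate for the responses $Y+w(\bX)$ gives
\[
\RSS_A(Y+w(\bX))\le\RSS_A(Y)+G+2w(\bX)^T(Y-\widehat f(\bX))+|w(\bX)|^2 .
\]
Taking expectations yields (\ref{eq:deriv}). By the parallelogram law,
\[
\RSS_A(\epsilon+w(\bX))+\RSS_A(\epsilon-w(\bX))\le2\RSS_A(\epsilon)+2|w(\bX)|^2 .
\]
The two terms on the left have the same law because $\mcF_A=-\mcF_A$. This proves (\ref{eq:ignore}).
\end{proof}

The next lemma passes from $\widetilde b$ to $b$. It follows from a standard symmetrization, given in the Appendix.

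\begin{lemma}\label{lem:transfer}
Let $A\in\mcA$ and $\|f_0\|_{\sup}\le B$. If some $f^*\in\mcF_A$ satisfies $n\|f^*-f_0\|_{L^2}^2\le B^2V$, then $\|\widetilde b_{f_0}-b_{f_0}\|_{L^1}\le CV\log n/n$.
\end{lemma}

\subsection{Attaching Look-up Tables to a Network}

Fix $\delta>0$. Let $H$ be a power of two with $n^\delta\le H\le n$, and let $1\le\rho\le C\log^2n$. We call a function $h$ on $\Omega$ \emph{$(H,\rho)$-decodable} if $\|h\|_{\sup}\le C$ and $h(x)$ is computed as follows from the first $m\le C\log n$ binary digits of each coordinate of $x$. First, one bit is read from each of at most $\rho$ tables with $H$ entries. Each table is addressed by a fixed selection of $\log_2H$ of the digits. Then a Boolean circuit with at most $\rho$ gates of fan-in two maps the digits and these bits to $h(x)$, written as a binary number with $O(\log n)$ digits.

Let $\Omega_0$ be the set of points with a coordinate within $2^{-m}n^{-4}$ of a multiple of $2^{-m}$. Its measure is at most $Cn^{-4}$. Hence the event $\mcE$ that no $X_i$ lies in $\Omega_0$ has probability at least $1-Cn^{-3}$.

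The essential feature of the following lemma is that the capacity $V|\Delta|$ spent on a table is linear in $H$. A separate fully connected subnetwork for the table would cost about $\sqrt{VH}$, which is too much for our purpose.

\begin{lemma}\label{lem:attach}
There is an enlargement $\Delta=\Delta(H,\rho)$ with
\[
V|\Delta|\le C\rho(G+H)
\]
and the following property. For every $A\in\mcA^+$, $f\in\mcF_A$ and $(H,\rho)$-decodable $h$, the class $\mcF_{A+\Delta}$ contains functions that agree off $\Omega_0$ with $[f+h]_B$ and with $[f-h]_B$. If $h$ takes the values $\pm1$, it also contains a function that agrees off $\Omega_0$ with $hf$.
\end{lemma}

\begin{proof}
Write $f=[f^\circ]_B$, where $f^\circ$ is the unclipped network. Boolean gates are built from $\sigma(u+v-1)$ and $\sigma(1-u)$. For $t\in\{0,1\}$ and $|v|\le B$ we have
\begin{align*}
[u]_B&=\sigma(u+B)-\sigma\big(\sigma(u+B)-2B\big)-B,\\
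(1-2t)v&=\sigma(v-Bt)-\sigma(-v-Bt)-\sigma(v-B(1-t))+\sigma(-v-B(1-t)).
\end{align*}
These identities provide the clipping and the multiplication by a sign. It remains to compute the digits and read the tables.

\emph{Sparse networks.} Multiplication by $2^j$ or $2^{-j}$ takes $O(j)$ parameters, and the constant $B$ takes $O(B)$. Let $D$ be the smallest power of two above $2^mn^4$. The first digit of $u\in[0,1)$ is
\[
t=\sigma(Du-D/2+1)-\sigma(Du-D/2)
\]
unless $0<1/2-u<1/D$, and the remainder is $2u-t$. So $O(\log^2n)$ parameters give all the digits of any $x\notin\Omega_0$. By \citet{l58}, every Boolean function of $j$ variables has a circuit with $O(2^j/j)$ gates. Each table therefore takes $O(H/\log H)=O(H/\log n)$ parameters. The output unit of $f^\circ$ is turned into the single unit $\sigma(f^\circ+B)$, so none of its weights is duplicated. Altogether $\Delta_W\le C(\log^2n+\rho H/\log n)$, which proves the claim since $H\ge n^\delta$.

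\emph{Fully connected networks.} Let $\tau$ be the largest power of two with $2^\tau\le T_0^{\gamma/2}$, so that $\tau\asymp\log n$. Let $N$ be the largest power of two with $N\le L_0/4$. Then $L\ge2N$ and $T\ge T_0/2$. Two units can carry a number through a layer, and we use this without comment.

Step 1. The first $\tau$ digits of $u\in[0,1)$ and the fractional part of $2^\tau u$ are piecewise linear functions of $u$, with jumps at the multiples of $2^{-\tau}$. Replace each jump by a steep ramp just to its left. One layer of $2^{\tau+1}$ units then computes all these functions exactly outside the ramps. Hence $\lceil m/\tau\rceil=O(1)$ layers give the digits of any $x\notin\Omega_0$.

Step 2. Cut each table into words of $N\tau$ bits, padding with zeros if $H<N\tau$, and regard each word as a binary fraction. An address splits into a word number $i$, a group number $l<N$ and a position $l'<\tau$. These are affine functions of the digits, because $H,N,\tau$ are powers of two. A continuous piecewise linear function on an interval with at most $6U^2U'$ breakpoints is a network of width $6U+2$ and depth $2U'$; see \citet[Lemma 4.2]{y25} and \citet{d22}. So the map from $i$ to the $i$th word is computed within width $T_0/2$ by $O(1+H/(T_0^2N\tau))$ layers. We do this for the tables one after another.

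Step 3. The next $L$ layers run $f^\circ$ on $T$ of their units. Beside them, each word goes through rounds $j=0,\ldots,N-1$ of two layers each. The first layer computes $|l-j|$ and splits off the next $\tau$ bits of the word as an integer $D_j<2^\tau$, as in Step 1. This is exact if the ramps are narrower than $2^{-N\tau}$. The second layer adds $\sigma(D_j-2^\tau|l-j|)$ to a running sum. The final sum is $D_l$.

Step 4. Bit number $l'$ of $D_l$ is a function of the integer $D_l+2^\tau l'$, so one layer of $\tau2^\tau$ units computes it. The circuit and the final operations take $O(\rho)$ further layers.

The additional width is at most $C(\rho\tau2^\tau+\log n)\le T_0^\gamma$. The additional depth is at most $C\rho(1+H/(T_0^2L_0\log n))$. Therefore
\[
V|\Delta|\le V/T_0^{1-\gamma}+C\rho(V/L_0+H)\le C\rho(G+H).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
In the setting of Lemma \ref{lem:attach}, let $\|f_0\|_{\sup}\le C$. Then $\mcL_{A+\Delta}(f_0\pm h)\le\mcL_A(f_0)+1$. If $h$ takes the values $\pm1$, then also $\mcL_{A+\Delta}(hf_0)\le\mcL_A(f_0)+1$.
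\end{lemma}

\begin{proof}
All real $y,u$ satisfy $(y-[u]_B)^2\le(y-u)^2+(|y|-B)_+^2$. Hence, on $\mcE$,
\[
\RSS_{A+\Delta}(Y\pm h(\bX))\le\RSS_A(Y)+\sum_{i=1}^n(|\epsilon_i|+C-B)_+^2 ,
\]
and the last sum has mean $o(1)$. If $h=\pm1$, then on $\mcE$ the responses $Y_i'=h(X_i)Y_i$ satisfy $\RSS_{A+\Delta}(Y')\le\RSS_A(Y)$. They follow model (\ref{eq:model}) with regression function $hf_0$. Off $\mcE$ we use $\RSS_{A+\Delta}(y)\le|y|^2$, which contributes $O(n^{-2})$ to the expectation.
\end{proof}

For most architectures, a small enlargement has little effect on the fit to pure noise.

\begin{lemma}\label{lem:pigeon}
Let $|\Delta|\le1/2$. For all but a fraction $\eta$ of the architectures $A\in\mcA$,
\[
\ell(A-\Delta)-\ell(A+\Delta)\le CV|\Delta|/\eta .
\]
\end{lemma}

\begin{proof}
Consider the sparse family. In the sum of $\ell(W-\Delta_W)-\ell(W+\Delta_W)$ over $W\in\mcA$, each decrement $\ell(j)-\ell(j+1)\ge0$ occurs at most $2\Delta_W$ times. By Lemma \ref{lem:entropy}, the decrements over $\mcA^+$ sum to at most $CV$. So the average over $\mcA$ is at most $CV|\Delta|$. In the fully connected family, apply this argument to the depth with the width fixed, and then to the width with the depth fixed. Markov's inequality finishes the proof.
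\end{proof}

\subsection{Hiding a Signal by Random Signs}\label{sec:hide}

Let $0\le J\le C\log n$ be an integer. Partition $\Omega$ into $q$ cells of volume $1/q$, each the product of a dyadic interval of length $2^{-J}$ for $x_1$ and a subset of $[0,1]^{d-1}$. Let $w_j$ be supported on the $j$th cell, with $|w_j|\le a\le1$. Consider the random signal
\[
\mu=\sum_{j=1}^q\xi_jw_j ,
\]
where the $\xi_j$ are independent, equal $\pm1$ with probability $p/2$ each, and are zero otherwise.

Put $\nu=2+\lceil4/\delta\rceil$, so that $H^{1-\nu/2}\le n^{-2}$. Let $z_1(x),\ldots,z_\nu(x)$ be the $\nu$ consecutive groups of $\log_2H$ binary digits of $x_1$ that follow its first $J$ digits. Fill tables $\omega_1,\ldots,\omega_\nu$ of length $H$ with independent uniform signs, independently of $\mu$, and set
\[
s(x)=\prod_{i=1}^\nu\omega_i(z_i(x)).
\]
Every realization of $s$ is $(H,C)$-decodable.

\begin{lemma}\label{lem:overlap}
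Let $O_j=q(c_Qa^2)^{-1}\int s\,w_j^2\,Q$. Then $|O_j|\le1$, $\ev O_j^2\le H^{-\nu}$ and $\ev e^{H|O_j|/2}\le3$.
\end{lemma}

\begin{proof}
Under the uniform law on a cell, $(z_1,\ldots,z_\nu)$ is uniform. Hence $O_j=\sum_zM_z\prod_i\omega_i(z_i)$ with $0\le M_z\le H^{-\nu}$. The products are orthonormal, which gives the first two claims.

Now condition on $\omega_3,\ldots,\omega_\nu$. Then $O_j=\sum_{z_1}\omega_1(z_1)U_{z_1}$, where each $U_{z_1}$ is a linear form in $\omega_2$ with coefficients bounded by $H^{-2}$. So $U_{z_1}$ is sub-Gaussian with variance proxy $H^{-3}$. For $\lambda=\pm H/2$, integrating over $\omega_1$ and using Jensen's inequality, we get
\[
\ev e^{\lambda O_j}\le\ev\exp\Big(\frac{\lambda^2}2\sum_{z_1}U_{z_1}^2\Big)\le\max_{z_1}\ev\exp\Big(\frac{\lambda^2H}2U_{z_1}^2\Big)\le\Big(1-\frac{\lambda^2}{H^2}\Big)^{-1/2}=\frac2{\sqrt3}.
\]
Adding the bounds for the two signs proves the last claim.
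\end{proof}

Let $P_0$ be the law of $(\bX,Y)$ under $f_0=0$. Let $P_1$ be its law under $f_0=s\mu$, averaged over $s$ and $\mu$. Define
\[
I=q\log\Big(1+p^2\big\{\cosh(c_Qna^2/q)-1\big\}\Big).
\]

\begin{lemma}\label{lem:hide}
If $H\ge4I$, then $\KL(P_1\|P_0)\le na^4+n^{-2}$. Moreover, for every $A\in\mcA^+$,
\begin{equation}\label{eq:hide}
\ev_{s,\mu}\,\mcL_A(s\mu)\ge\ell(A)+n\,\ev\|\mu\|_{L^2}^2-Cna^2\sqrt{V/n+a^2}-1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(s',\mu')$ be an independent copy of $(s,\mu)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\ev\Big(\int e^{ss'\mu\mu'}Q\Big)^n\le e^{na^4}\,\ev\exp\Big(n\int ss'\mu\mu'Q\Big).
\]
The product $ss'$ has the same law as $s$. Averaging over the $\xi_j$ and $\xi_j'$ turns the last expectation into $\ev\exp\{\sum_j\psi(O_j)\}$, where
\[
\psi(u)=\log\big(1+p^2\{\cosh(c_Qna^2u/q)-1\}\big).
\]
The function $\psi$ is a cumulant generating function of a symmetric variable. It is therefore convex and even, with $\psi(0)=0$ and $\psi(1)=I/q$. So $\sum_j\psi(O_j)\le Z:=(I/q)\sum_j|O_j|$. Jensen's inequality and Lemma \ref{lem:overlap} give $\ev Z^2\le I^2H^{-\nu}$ and $\ev e^{2Z}\le3$. Hence
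\[
\ev e^Z\le1+\ev Ze^Z\le1+\sqrt3\,IH^{-\nu/2}\le1+n^{-2}.
\]
The first claim follows from $\KL(P_1\|P_0)\le\log\int(dP_1/dP_0)^2dP_0$.

Let $v$ attain the supremum defining $S_A(y)$ in the closure of $\{f(\bX):f\in\mcF_A\}$. Then $2y^Tv\ge|v|^2$, so $|v|^2\le4y^Tv-|v|^2\le S_A(2y)$. Using $v$ as a candidate for $y'$ gives
\[
S_A(y)-S_A(y')\le2S_A(2y)^{1/2}|y-y'| .
\]
By \citet{t96}, a law on $\mathbb R^n$ with divergence $D$ from $N(0,\mathrm{Id})$ can be coupled with $N(0,\mathrm{Id})$ at mean squared distance at most $2D$. We apply this given $\bX$, whose law is the same under $P_0$ and $P_1$. The Cauchy--Schwarz inequality yields
\[
\ev_{P_1}S_A(Y)-\ev_{P_0}S_A(Y)\le2\big\{\ev_{P_1}S_A(2Y)\big\}^{1/2}\big\{2\KL(P_1\|P_0)\big\}^{1/2}.
\]
Since $|s\mu|\le a$ and $4u^Tv\le8|u|^2+|v|^2/2$, (\ref{eq:offset}) gives $\ev_{P_1}S_A(2Y)\le8na^2+CV$. Finally,
\[
\ev_{s,\mu}\mcL_A(s\mu)=n+n\ev\|\mu\|_{L^2}^2-\ev_{P_1}S_A(Y),\qquad\ell(A)=n-\ev_{P_0}S_A(Y),
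\]
and (\ref{eq:hide}) follows.
\end{proof}

\subsection{Lower Bound on the Bias}\label{sec:lower}

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$, $|\varphi|\le1$ and $\int\varphi=0$. For a small constant $c_1$, put $q=2^{Jd}$, $a=c_12^{-J\beta}$ and
\begin{equation}\label{eq:prior}
\mu(x)=a\sum_{j\in\{0,\ldots,2^J-1\}^d}\xi_j\,\varphi(2^Jx-j),
\end{equation}
with $\xi_j$ as above. Every realization of $\mu$ lies in $\Lambda^\beta(F,\Omega)$, and
\[
\ev\|\mu\|_{L^2}^2\ge cpa^2,\qquad\ev\|\mu\|_{L^1}\le pa .
\]
Given $\theta\in[1/\log n,\log n]$, let $J$ be the smallest integer with $4c_Qna^2/q\le\theta$. Then, with constants free of $\theta$,
\[
a\asymp\theta^{\frac{\beta}{2\beta+d}}r_n,\qquad q\theta\asymp na^2 .
\]
So $\theta$ measures the energy of one bump.

\begin{proposition}\label{prop:lower}
Let
\[
\kappa=p\theta e^\theta+\frac{G+k_n^{1/2}}{pna^2}+\frac{\sqrt{V/n+a^2}}{p}+\frac{V\log n}{pna}.
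\]
There is a constant $c_2>0$ such that, if $\kappa\le c_2\eta$ and $pna^2\le V$, then $\ev\ip{\mu}{b_\mu}\le-cpa^2$ for most architectures.
\end{proposition}

\begin{proof}
We apply Section \ref{sec:hide} to the signal $2\mu$. For this signal,
\[
I\le qp^2(\cosh\theta-1)\le qp^2\theta^2e^\theta\le C\,(pna^2)\,p\theta e^\theta .
\]
Let $H$ be the smallest power of two with $H\ge\max(4I,k_n^{1/2})$. Let $\Delta$ be the enlargement of Lemma \ref{lem:attach} for the signs $s$. Then
\[
V|\Delta|\le C(G+H)\le C\kappa\,pna^2 .
\]
For small $c_2$ this gives $H\le n$ and $|\Delta|\le1/2$. Let $A$ satisfy the conclusion of Lemma \ref{lem:pigeon}.

By Lemma \ref{lem:basic} with $f_0=w=\mu$,
\[
2n\ip{\mu}{\widetilde b_\mu}\le\ell(A)+2n\|\mu\|_{L^2}^2-\mcL_A(2\mu)+G .
\]
By Lemmas \ref{lem:compare} and \ref{lem:hide},
\[
\ev\mcL_A(2\mu)\ge\ev\mcL_{A+\Delta}(2s\mu)-1\ge\ell(A+\Delta)+4n\ev\|\mu\|_{L^2}^2-Cna^2\sqrt{V/n+a^2}-2 .
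\]
We also have $\ell(A)-\ell(A+\Delta)\le C\kappa pna^2/\eta$. Combining these three inequalities gives
\[
\ev\ip{\mu}{\widetilde b_\mu}\le-\ev\|\mu\|_{L^2}^2+C\kappa pa^2/\eta .
\]
Lemma \ref{lem:transfer} applies with $f^*=0$, because $na^2\le Ck_n\log n\le B^2V$. So replacing $\widetilde b_\mu$ by $b_\mu$ changes the left side by at most $CaV\log n/n\le C\kappa pa^2$. The claim follows when $c_2$ is small.
\end{proof}

\subsection{Upper Bound on the Bias}

The same comparison bounds the bias from above in terms of the number of bits needed to describe $f_0$.

\begin{proposition}\label{prop:upper}
Let $a\le1/2$ and $\rho(G+H)\le Cna^2=o(V)$. For most architectures, every $f_0$ that is within $a$ of an $(H,\rho)$-decodable function in the supremum norm satisfies
\[
\|b_{f_0}\|_{L^1}\le Ca/\eta+CV\log n/n .
\]
\end{proposition}

\begin{proof}
Let $g$ be the decodable function, $u=f_0-g$ and $w=a\,\mathrm{sign}(\widetilde b_{f_0})$. We apply Section \ref{sec:hide} with $J=0$, $q=p=1$ and $w_1=u+w$, which is bounded by $2a$. Then $I\le4c_Qna^2$, so we may use tables of a length $H'\asymp na^2$ that does not depend on $f_0$. The sign $\xi_1$ can be absorbed into $s$.

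Let $\Delta_1$ and $\Delta_2$ be the enlargements of Lemma \ref{lem:attach} for $g$ and for $s$, and let $\Delta=\Delta_1+\Delta_2$. Then $V|\Delta|\le Cna^2=o(V)$, and $\Delta$ does not depend on $f_0$. Let $A$ satisfy the conclusion of Lemma \ref{lem:pigeon}. By Lemma \ref{lem:compare} and (\ref{eq:ignore}),
\[
\mcL_A(f_0)\le\mcL_{A-\Delta_1}(u)+1\le\ell(A-\Delta)+na^2+1 .
\]
By Lemma \ref{lem:compare}, used twice, and Lemma \ref{lem:hide},
\[
\mcL_A(f_0+w)\ge\mcL_{A+\Delta_1}(u+w)-1\ge\ev_s\mcL_{A+\Delta}(s(u+w))-2\ge\ell(A+\Delta)-Cna^2 .
\]
Inserting both bounds in (\ref{eq:deriv}) gives $2na\|\widetilde b_{f_0}\|_{L^1}\le Cna^2/\eta$.

Lemma \ref{lem:attach}, applied to $0\in\mcF_{A-\Delta_1}$, provides $f^*\in\mcF_A$ that equals $g$ off $\Omega_0$. It satisfies $n\|f^*-f_0\|_{L^2}^2\le na^2+1\le V$. Lemma \ref{lem:transfer} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
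In Proposition \ref{prop:lower}, take $p=1$ and a constant $\theta$ so small that $\theta e^\theta\le c_2\eta/2$ and $na^2\le c_0k_n$. The other three terms of $\kappa$ tend to zero by Assumption \ref{A2}. Hence, for most architectures, some realization of $\mu$ satisfies
\begin{equation}\label{eq:witness}
|\ip{\mu}{b_\mu}|\ge ca^2,\qquad\text{where } a\ge c_\eta r_n .
\end{equation}
Since $|\mu|\le a$, this proves (\ref{eq:lower}).

For (\ref{eq:upper}), divide $\Omega$ into $H\asymp k_n$ congruent dyadic cubes. On each cube take the Taylor polynomial of $f_0$ of degree $\lfloor\beta\rfloor$ at a corner. Round its coefficients and its argument to $O(\log n)$ binary digits. The resulting function $g$ satisfies $\|f_0-g\|_{\sup}\le Cr_n$. Each digit of each coefficient is read from a table addressed by the index of the cube. Evaluating the polynomial takes a bounded number of additions and multiplications, hence $O(\log^2n)$ gates. So $g$ is $(H,C\log^2n)$-decodable. Proposition \ref{prop:upper} with $a=r_n\log n$ completes the proof.
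\end{proof}

\section{Confidence Intervals and Testing}\label{sec:inference}

We now turn to inference. The intervals of \citet{lbs19} are valid at lengths that exceed $r_n$ by an arbitrarily slowly diverging factor. The next theorem shows that the pointwise bias of a trained network is too large for this. Put
\[
R_n=\min\Big\{\Big(\frac{k_n}{G}\Big)^{1/2},\ \frac{nr_n}{V\log n}\Big\},\qquad a_n=\Big(\frac{\log R_n}{n}\Big)^{\frac{\beta}{2\beta+d}} .
\]
Assumption \ref{A2} implies $R_n\to\infty$, so $a_n/r_n\to\infty$.

\begin{theorem}\label{thm:point}
Let Assumptions \ref{A1} and \ref{A2} hold. In either family, for most architectures,
\[
\sup_{f_0\in\Lambda^\beta(F,\Omega)}\ \sup_{x\in\Omega}\big|\ev_{f_0}\widehat f(x)-f_0(x)\big|\ge ca_n .
\]
\end{theorem}

\begin{proof}
In Proposition \ref{prop:lower}, take $p=R_n^{-1/4}$ and $\theta=\frac18\log R_n$. Then $a\asymp a_n$ and $ck_n\le na^2\le C\theta k_n$. In particular $pna^2=o(V)$, and $V/n+a^2\le CV\log n/n\le C/R_n$. Since $G\ge1$, we also have $(G+k_n^{1/2})/k_n\le2/R_n$. Therefore
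\[
\kappa\le\theta R_n^{-1/8}+CR_n^{-3/4}+CR_n^{-1/4}+CR_n^{-3/4}\to0 .
\]
It follows that $cpa^2\le\ev|\ip{\mu}{b_\mu}|\le pa\,\sup_{f_0}\|b_{f_0}\|_{\sup}$.
\end{proof}

Suppose that $V\asymp k_n$ and that $G$ takes its smallest allowed value. The bound of Theorem \ref{thm:point} is then of order $(\log n/n)^{\beta/(2\beta+d)}$ for sparse networks, and of order $(\log L/n)^{\beta/(2\beta+d)}$ for fully connected networks of depth $L\to\infty$. In both cases the trained network misses the pointwise minimax rate $r_n$, which splines attain.

Bias also survives averaging, whether over subsamples or over the domain. Let $\bar f$ be the average of any number of copies of $\widehat f$, each trained on $n$ distinct observations from a possibly much larger sample. The subsamples are chosen independently of the data and may overlap.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f_0$ range over $\Lambda^\beta(F,\Omega)$. In either family, each of the following holds for most architectures.
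\begin{enumerate}
\item $\sup_{f_0}\ev_{f_0}\|\bar f-f_0\|_{L^2}^2\ge c_\eta r_n^2$, however large the full sample is.
\item If $\sup_{f_0,x}\mathrm{Var}_{f_0}\bar f(x)=o(a_n^2)$ and $h_n=o(a_n)$, then $\inf_{f_0,x}\pr_{f_0}(|\bar f(x)-f_0(x)|\le h_n)\to0$.
\item For $0<\beta'<d/2$,
\[
\sup_{f_0}\ \sup_{w\in\Lambda^{\beta'}(F,\Omega)}\big|\ev_{f_0}\ip{w}{\widehat f}-\ip{w}{f_0}\big|\ge c_\eta\,n^{-\frac{\beta+\beta'}{2\beta+d}},
\]
which is of larger order than $n^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\ev\bar f=\ev\widehat f$. So part 1 follows from (\ref{eq:lower}) and Jensen's inequality. Part 2 follows from Theorem \ref{thm:point} and Chebyshev's inequality. For part 3, take $f_0=\mu$ as in (\ref{eq:witness}) and $w=c2^{-J\beta'}\mu/a$. For small $c$ this lies in $\Lambda^{\beta'}(F,\Omega)$, and $|\ip{w}{b_\mu}|\ge c2^{-J\beta'}a$.
\end{proof}

For undersmoothed linear smoothers the situation is different. Averaging over disjoint subsamples can recover the minimax rate of the full sample \citep{zdw15}. When $\beta>d/2$, the conditional bias of a spline plug-in estimate can be made $o(n^{-1/2})$ for all bounded $w$.

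Finally, consider testing $H_0:f_0=0$ with the likelihood ratio statistic
\[
S_n=S_A(Y)=\sum_{i=1}^nY_i^2-\RSS_A(Y).
\]
For a spline fit of dimension $q$, this statistic is $n$ times the squared empirical norm of the fit. Theorem 3 of \citet{lbs19} shows for their network that the latter is asymptotically normal on the scale $\sqrt{2q}$, a power of $n$. It also shows that the resulting test detects alternatives at the optimal distance $n^{-2\beta/(4\beta+d)}$ of \citet{i93}. For trained sparse networks these two properties exclude each other.

\begin{theorem}\label{thm:test}
Consider the sparse family under Assumptions \ref{A1} and \ref{A2}. Let $\beta>d/4$ and $0<\delta<\min\{d/(2\beta+d),\,1-d/(4\beta)\}$. Along any sequence of architectures outside an exceptional fraction $\eta$ of $\mcA$, the following holds. Suppose that under $H_0$
\[
\frac{S_n-m_n}{\sigma_n}\xrightarrow{D}N(0,1)
\]
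for some numbers $m_n$ and $\sigma_n$ with $\sigma_n/n^\delta\to\infty$. Then, for every level $\alpha$, there are $f_n\in\Lambda^\beta(F,\Omega)$ such that
\[
\|f_n\|_{L^2}\ge c\,n^{\frac{\delta\beta}{4\beta+d}}\,n^{-\frac{2\beta}{4\beta+d}}\qquad\text{and}\qquad\limsup_{n\to\infty}\pr_{f_n}\Big(\Big|\frac{S_n-m_n}{\sigma_n}\Big|>z_{\alpha/2}\Big)\le\alpha ,
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $N(0,1)$.
\end{theorem}

\begin{proof}
The statistic does not involve $G$, so we take $G=1$. Use (\ref{eq:prior}) with $p=1$ and the smallest $J$ for which $n^22^{-J(4\beta+d)}\le n^\delta$. Then $a\asymp n^{-(2-\delta)\beta/(4\beta+d)}$, and every realization satisfies $\|\mu\|_{L^2}\ge ca$. Since $\log\cosh u\le u^2/2$, we have $I\le Cn^2a^4/q\le Cn^\delta$. So Lemma \ref{lem:hide} applies with $H\asymp n^\delta$. The conditions on $\delta$ give $H=o(V)$ and $na^4\to0$. By Pinsker's inequality, the total variation distance between $P_1$ and $P_0$ tends to zero.

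Let $\Delta$ be the enlargement for the signs $s$, and let $A$ satisfy the conclusion of Lemma \ref{lem:pigeon}. Then $S_{A+\Delta}-S_{A-\Delta}$ is nonnegative and has mean at most $Cn^\delta/\eta$ under $P_0$.

Generate $(\bX,Y)$ from the random regression function $\mu$, and put $Y_i'=s(X_i)Y_i$. Then $(\bX,Y')$ has law $P_1$. On $\mcE$, two applications of Lemma \ref{lem:attach} give
\[
S_{A-\Delta}(Y')\le S_A(Y)\le S_{A+\Delta}(Y').
\]
By monotonicity, $S_A(Y')$ lies between the same bounds. Hence $S_A(Y)-S_A(Y')=O_P(n^\delta)=o_P(\sigma_n)$. Since $(S_A(Y')-m_n)/\sigma_n$ is asymptotically $N(0,1)$, so is $(S_A(Y)-m_n)/\sigma_n$. The power averaged over $\mu$ therefore tends to $\alpha$. We let $f_n$ be a realization of $\mu$ with the smallest power.
\end{proof}

Theorem \ref{thm:test} does not say which of the two properties fails. It leaves open the possibility of an optimal test calibrated on a much finer scale.

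\section{Bias in the Additive Model}\label{sec:additive}

The level at which the bias settles is set by the structure of $f_0$, even though the network is not told this structure. Let $\Lambda_+^{\boldsymbol\beta}(F,\Omega)$ consist of the functions $\alpha_0+\sum_{j=1}^dg_j(x_j)$ with $|\alpha_0|\le F$, $g_j\in\Lambda^{\beta_j}(F,[0,1])$ and $\int_0^1g_j=0$. Put $\beta^*=\min_j\beta_j$.

\begin{theorem}\label{thm:add}
Let Assumptions \ref{A1} and \ref{A2} hold with $r_n=n^{-\beta^*/(2\beta^*+1)}$ and $k_n=nr_n^2$, and let $k_n\log^2n=o(V)$. In either family, for most architectures,
\[
c_\eta\,n^{-\frac{\beta^*}{2\beta^*+1}}\le\sup_{f_0\in\Lambda_+^{\boldsymbol\beta}(F,\Omega)}\big\|\ev_{f_0}\widehat f-f_0\big\|_{L^1}\le C_\eta\,n^{-\frac{\beta^*}{2\beta^*+1}}\log n .
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:entropy}--\ref{lem:hide} and Proposition \ref{prop:upper} do not depend on the exponent in $r_n$. We prove each bound with $\eta/2$ in place of $\eta$.

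Relabel the coordinates so that $\beta_1=\beta^*$. In (\ref{eq:prior}), use univariate bumps in $x_1$, with $q=2^J$ and $a=c_12^{-J\beta^*}$. The cells are now slabs, which Section \ref{sec:hide} allows, and every realization of $\mu$ lies in $\Lambda_+^{\boldsymbol\beta}(F,\Omega)$. The proofs of Proposition \ref{prop:lower} and of (\ref{eq:lower}) apply with $(\beta,d)$ replaced by $(\beta^*,1)$. This gives the lower bound.

For the upper bound, round $\alpha_0$ and approximate each $g_j$ by rounded Taylor polynomials on $H\asymp k_n$ dyadic intervals. The sum is $(H,C\log^2n)$-decodable and lies within $Cr_n$ of $f_0$. Proposition \ref{prop:upper} with $a=r_n\log n$ finishes the proof.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\subsection*{A.1\quad Proof of Lemma \ref{lem:transfer}}

Put $\widehat u=\widehat f-f_0$ and $u^*=f^*-f_0$. The definition of a trained network gives
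\[
|\widehat u(\bX)|^2\le\big\{4\epsilon^T\widehat u(\bX)-|\widehat u(\bX)|^2\big\}+2|u^*(\bX)|^2-4\epsilon^Tu^*(\bX)+2G .
\]
By (\ref{eq:offset}), it follows that $\ev|\widehat u(\bX)|^2\le CB^2V$.

Let $\bX'$ be an independent copy of $\bX$. For $u\in\mcF_A-f_0$, note that $|u|\le2B$, and put $v_i(u)=u(X_i)^2+u(X_i')^2$. Fix $w$ with $|w|\le1$. We use two choices of $d_i(u)$, each satisfying $d_i(u)^2\le Dv_i(u)$:
\[
\text{(a) } d_i(u)=u(X_i')^2-u(X_i)^2,\ \ D=4B^2;\qquad\text{(b) } d_i(u)=(uw)(X_i)-(uw)(X_i'),\ \ D=2 .
\]
Exchanging $X_i$ and $X_i'$ changes the sign of $d_i$ and preserves $v_i$. So we may insert independent uniform signs $e_i$ in front of the $d_i$ without changing the law of the process. For $0<\lambda\le1$, Hoeffding's lemma gives
\[
\ev_e\exp\Big\{\frac{2\lambda}{D}\sum_{i=1}^n\big(e_id_i(u)-\lambda v_i(u)\big)\Big\}\le1 .
\]
We apply this to each element of the cover of Lemma \ref{lem:entropy} on $(\bX,\bX')$. The discretization error is at most $CB$, so
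\begin{equation}\label{eq:sym}
\ev\sup_u\sum_{i=1}^n\big(d_i(u)-\lambda v_i(u)\big)\le CDV/\lambda .
\end{equation}
Choice (a) with $\lambda=1/2$ yields
\[
\ev|\widehat u(\bX')|^2\le3\ev|\widehat u(\bX)|^2+CB^2V\le CB^2V .
\]
Choice (b) with $\lambda=1/B$ then yields
\[
n\ip{w}{\widetilde b_{f_0}-b_{f_0}}\le CBV+B^{-1}\,\ev\sum_{i=1}^nv_i(\widehat u)\le CBV .
\]
Taking $w=\mathrm{sign}(\widetilde b_{f_0}-b_{f_0})$ proves the lemma.\qed

\subsection*{A.2\quad Index of Symbols}

\begin{itemize}
\item $r_n$, $k_n$, $B$: minimax rate, optimal capacity and clipping level (Section \ref{sec:prelim}).
\item $\mcA$, $\mcA^+$, $\Delta$, $\eta$: block of architectures, extended block, enlargement and exceptional fraction (Section \ref{sec:prelim}).
\item $V$, $G$: capacity and slack (Section \ref{sec:prelim}).
\item $b_{f_0}$, $\widetilde b_{f_0}$: bias at a new point and bias of the fitted values (Sections \ref{sec:prelim} and 4.1).
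\item $\mcL_A$, $\ell(A)$, $S_A$: expected training loss, its value on pure noise, and the likelihood ratio statistic (Section 4.1).
\item $H$, $\rho$: length of a table, and bound on the numbers of tables and gates (Section 4.2).
\item $s$, $I$: the random sign, and the order of the table length needed to hide a signal (Section \ref{sec:hide}).
\item $\mu$, $a$, $q$, $p$, $\theta$: the random signal, its height, the number of cells, the fraction of active cells, and the energy of one bump (Sections \ref{sec:hide} and \ref{sec:lower}).
\end{itemize}

\end{document}
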